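# Sharper Bounds for Nonadaptive and Few-Stage Attribute-Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact learning, by membership queries, of Boolean functions that depend on at most $r$ of their $n$ variables. Damaschke proved that $O(r2^r\log n+r^22^r)$ nonadaptive queries suffice, and Bshouty and Costa reduced this to $4r2^r\ln(2n)$. We obtain $2^r\ln(2^r\binom nr)+O(2^r\log r)$. The main term is the classical probabilistic bound for $(n,r)$-universal families, which even an adaptive learner must query. We also compare nonadaptive learning with the true adaptive optimum, whose order is unknown. Every $(n,r+c)$-universal family becomes a nonadaptive learning family after adding $O(r2^{r-c}\log n)$ assignments. For almost all $r$, this lowers the bound on the ratio of nonadaptive to adaptive complexity from $O(r)$ to $O(\sqrt r)$. With two stages the ratio is $O(1)$ whenever $n\ge 2^r$, and with three stages it is $1+O(r^32^{-r/10})$ for all $n\ge 2r$.

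**Keywords:** membership queries, relevant variables, juntas, nonadaptive learning, universal families, probabilistic method

## 1. Introduction

This paper asks how many extra queries are needed to learn a function with few relevant variables when the learner has little or no adaptivity. We describe the model, the results and earlier work, and then collect the tools used in the proofs.

### 1.1. The learning model

Let $Rel(n,r)$ be the class of functions $f:\{0,1\}^n\to\{0,1\}$ that depend on at most $r$ variables. The learner knows $n$ and $r$, and has to identify an unknown $f\in Rel(n,r)$ by asking for values $f(x)$. Queries are submitted in stages, and those of one stage may depend only on answers from earlier stages. All our learners are deterministic and succeed for every target.

Let $N_j(r,n)$ be the optimal worst-case number of queries with $j$ stages. Thus $N_1$ is the nonadaptive complexity, and we write $N_\infty$ for the adaptive one. We count queries only. Unless stated otherwise, $r\ge2$ and $n\ge 2r$.

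### 1.2. Our results

A family of assignments is *$(n,r)$-universal* if it induces all $2^r$ assignments on every set of $r$ variables. Let $U(r,n)$ be the least size of such a family. Damaschke (2000) showed that $N_\infty(r,n)$ lies between $U(r,n)$ and $U(r,n)+r\lceil\log n\rceil$. His main complexity result is $N_1(r,n)=O(r2^r\log n+r^22^r)$. The best later bound known to us is $4r2^r\ln(2n)$, from the proof of Theorem 1 of Bshouty and Costa (2017). Since the known lower bound on $U(r,n)$ is only $\Omega(2^r\log n)$, these results bound $N_1/N_\infty$ by $O(r)$.

We improve both the query bound and the ratio. First, Theorem 2.1 gives

$$N_1(r,n)\le 2^r\Big(\ln\big(2^r\tbinom nr\big)+3\ln r+7\Big).$$

For fixed $r$ this is $(1+o(1))\,r2^r\ln n$, a quarter of the previous bound. It exceeds the union bound for mere universality by only $O(2^r\log r)$, a term independent of $n$.

Second, we reduce nonadaptive learning to universality. Damaschke observed that $(n,2r)$-universal families learn $Rel(n,r)$. Theorem 3.1 shows that any strength $r+c$ will do if some assignments are added:

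$$N_1(r,n)\le U(r+c,n)+O(r2^{r-c}\log n).$$

It follows that $N_1=O(\sqrt r)\,N_\infty$ for all but a very sparse set of values of $r$ (Corollary 3.2), whatever the true size of universal families may be.

Third, a little adaptivity closes the gap. Theorems 4.5 and 4.6 give

$$N_2(r,n)\le U(r,n)+O(2^r(r+\log n)),\qquad N_3(r,n)\le U(r,n)+O(r^32^{0.9r}\log n).$$

So two stages are optimal up to a constant factor for $n\ge2^r$, and three stages are optimal up to a relative error that is exponentially small in $r$.

We do not lower the order $r2^r\log n$ of the nonadaptive bound for large $n$. Doing so would improve the order of the upper bound on $U(r,n)$, a long-standing open problem. Corollary 3.3 proves the converse, so the two problems are equivalent.

### 1.3. Related work

The lower bound on universal families goes back to Kleitman and Spencer (1973); see also Seroussi and Bshouty (1988). For large $n$, the local lemma replaces the factor $r$ in the upper bound by $r-1$ (Godbole, Skipper, & Sunley, 1996).

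The description of learning families by connected bipartite graphs is due to Damaschke (2000), and we build on it. Both he and Bshouty and Costa (2017) follow the number of components as edges are added. We count cuts instead, as is usual for the connectivity of random graphs (Erdős & Rényi, 1959), and use the deletion method (Alon & Spencer, 2016). Universal families are related to arrays that locate a bounded number of faulty interactions by Colbourn and McClary (2008).

Strategies with a constant number of stages appear in Damaschke (2003) and in Bshouty and Costa (2017), where the emphasis is on running time. We know of no earlier deterministic strategy of this kind that was shown to be within a factor $o(r)$ of $N_\infty$. The analogue of Theorem 4.5 for group testing is due to De Bonis, Gąsieniec, and Vaccaro (2005). Perturbing about a $1/r$ fraction of the variables, as we do in Lemma 4.2, is a standard device in junta testing (Fischer et al., 2004).

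### 1.4. Some terminology

We write $R(f)$ for the set of relevant variables of $f$, $x|_P$ for the restriction of $x$ to a set $P$ of variables, and $x\oplus e_i$ for $x$ with variable $i$ flipped. An *$r$-set* is a set of $r$ variables.

If an $r$-set $P$ contains $R(f)$, we also regard $f$ as a function on the cube $\{0,1\}^P$. An edge of this cube is *sensitive* if $f$ differs at its ends. The number of sensitive edges in direction $i$ is

$$\sigma_i(f)=2^{r-1}\Pr[f(x)\ne f(x\oplus e_i)],$$

where $x$ is uniform. We use this formula to define $\sigma_i(f)$ for all variables $i$.

The symbols $\log$ and $\ln$ denote binary and natural logarithms. All constants hidden in $O(\cdot)$ are absolute.

### 1.5. Universal families and pair graphs

**Fact 1.1.** *For $2\le r\le n$ we have $U(r+1,n+1)\ge2U(r,n)$ and*

$$2^{r-2}\log(n-r+2)\le U(r,n)\le\big\lceil2^r\ln\big(2^r\tbinom nr\big)\big\rceil.$$

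*In particular, $2^{r-3}\log n\le U(r,n)\le 2r2^r\log n$ for $n\ge2r$.*

**Proof:** Splitting an $(n+1,r+1)$-universal family by the value of one variable gives two $(n,r)$-universal families. In an $(n,2)$-universal family no two variables always agree, so $U(2,n)\ge\log n$. The lower bound follows by induction. The upper bound is the union bound for independent uniform assignments. □

Let $P,Q$ be $r$-sets, possibly equal, and let $z$ be an assignment on $P\cap Q$. Put $s=|P\setminus Q|$ and $m=2^s$. The *pair graph* $K(P,Q,z)$ is the complete bipartite graph whose $m$ left vertices are the extensions of $z$ to $P$, and whose $m$ right vertices are the extensions of $z$ to $Q$.

A full assignment $x$ extending $z$ *yields* the edge $(x|_P,x|_Q)$. For a family $A$, let $K_A(P,Q,z)$ be the spanning subgraph with the edges yielded by members of $A$. We need one direction of Damaschke's characterization.

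**Lemma 1.2** (Damaschke, 2000). *If all graphs $K_A(P,Q,z)$ are connected, then $A$ learns $Rel(n,r)$ nonadaptively.*

**Proof:** Let $f,g\in Rel(n,r)$ agree on $A$, and choose $r$-sets $P\supseteq R(f)$ and $Q\supseteq R(g)$. Color left vertices by $f$ and right vertices by $g$. Each edge of $K_A(P,Q,z)$ joins equal colors, so each of these graphs is monochromatic. Every assignment $x$ yields an edge of some $K(P,Q,z)$, hence $f(x)=g(x)$. □

An assignment *crosses* a vertex set $S$ if it yields an edge with exactly one end in $S$.

**Lemma 1.3.** *Let $S$ be a set of $j\le m$ vertices of a pair graph, and put $w_j=j-j^2/(2m)\ge j/2$. A uniform assignment crosses $S$ with probability between $w_j2^{-r}$ and $j2^{-r}$.*

**Proof:** Each edge is yielded with probability $2^{-r}/m$. If $S$ has $a$ left and $b$ right vertices, then $a(m-b)+b(m-a)=jm-2ab$ edges leave $S$. Finally, $0\le2ab\le j^2/2$. □

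## 2. Nonadaptive learning by random families

There are about $n^{2r}$ pair graphs, but we can afford a union bound over only about $n^r$ events of the most likely kind. Two observations make this possible. Whether a vertex is isolated depends on a single $r$-set. Every other cut is crossed more often, and the gain grows with $s$ fast enough to pay for the choice of the second $r$-set.

**Theorem 2.1.** *We have $N_1(r,n)\le2^r\big(\ln(2^r\binom nr)+3\ln r+7\big)$.*

**Proof:** Put

$$n'=n+\lceil n/r\rceil\le2n,\qquad T=2^r\tbinom{n'}r,\qquad L=32r^3T.$$

Let $A$ consist of $\lceil2^r\ln L\rceil$ independent uniform assignments on $n'$ variables. An event of probability at least $w2^{-r}$ is missed by all of them with probability at most $L^{-w}$.

A *defect* is one of the following.

1. An assignment on an $r$-set $P$ that is not induced by $A$.
2. A pair graph $K(P,Q,z)$ together with a set of $j$ of its vertices, $2\le j\le m$, that no member of $A$ crosses.

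A disconnected $K_A(P,Q,z)$ has a component with at most $m$ vertices, which gives a defect. The expected number of defects of the first kind is at most $T/L\le1/256$.

For the second kind, fix $s\in\{1,\dots,r\}$ and put $\theta=2/m=2^{1-s}$. Then $w_2=2-\theta$, and for $2\le j\le m$,

$$w_j-w_2=(j-2)\Big(1-\frac{j+2}{2m}\Big)\ge(j-2)\Big(\frac12-\frac1m\Big).$$

Since $T\ge4^r\ge m^2$, we have $L\ge(16m)^2$. For $m\ge4$ we also have $(16m)^{2/m}\le8$, and therefore $L^{1/2-1/m}\ge2m$. For $m=2$ only $j=2$ occurs. In both cases the expected number of defects of the second kind in one pair graph is at most

$$\sum_{j=2}^m\binom{2m}jL^{-w_j}\le L^{\theta-2}\sum_{j\ge2}\frac{4m^2}{j!}\le3m^2L^{\theta-2}.$$

The number of pair graphs with this value of $s$ is

$$\binom{n'}r\binom rs\binom{n'-r}s2^{r-s}=\frac{TW}{m^2},\qquad\text{where } W=2^s\binom rs\binom{n'-r}s.$$

We bound $W$ in two ways. The product of binomial coefficients in $W$ counts some of the $r$-sets, so $W\le T$. Also $W\le(2rn')^s$. Since $0<\theta\le1$ and $s\theta\le1$,

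$$W=W^{1-\theta}W^\theta\le 2rn'\,T^{1-\theta}.$$

Hence the expected number of defects of the second kind with this $s$ is at most

$$3TWL^{\theta-2}\le6rn'(T/L)^{2-\theta}\le\frac{6rn'}{32r^3}\le\frac{3n}{8r^2}.$$

Altogether we expect at most $1/256+3n/(8r)<n/r$ defects. Fix a family with fewer than $n/r$ defects, and for each defect delete one variable of its set $P$. At least $n$ variables remain. The restriction of $A$ to $n$ of them has no defect, so it learns $Rel(n,r)$ by Lemma 1.2.

It remains to estimate the size. As $n\ge2r$,

$$\binom{n'}r\Big/\binom nr=\prod_{i=0}^{r-1}\Big(1+\frac{\lceil n/r\rceil}{n-i}\Big)\le\exp\Big(\frac{n+r-1}{n-r+1}\Big)\le e^3.$$

The assertion follows from $3+\ln32+2^{-r}<7$. □

## 3. Nonadaptive learning by universal families

Theorem 2.1 compares nonadaptive learning with random universal families, but optimal universal families might be much smaller. The next theorem applies to arbitrary ones. Extra strength forces all components of the graphs $K_A(P,Q,z)$ to be large, and large components are cheap to join.

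**Theorem 3.1.** *Let $c$ be an integer with $0\le c\le n-r$. Every $(n,r+c)$-universal family $A$ can be extended to a nonadaptive learning family for $Rel(n,r)$ by adding at most*

$$\Big\lceil2^{r-c}\ln\Big(3\cdot2^r\tbinom nr^2\Big)\Big\rceil$$

*assignments. Hence $N_1(r,n)\le U(r+c,n)+O(r2^{r-c}\log n)$.*

**Proof:** Consider a graph $K_A(P,Q,z)$. If $s\le c$, then $|P\cup Q|\le r+c$ and the graph is complete bipartite.

Let $s>c$. A left vertex can be extended in $2^c$ ways to $c$ fixed variables of $Q\setminus P$, and $A$ induces all these extensions. So the vertex has at least $2^c$ neighbors. The same holds on the right. Thus every component has at least $2^{c+1}$ vertices, and there are at most $m$ components.

Put $\Lambda=3\cdot2^r\binom nr^2$, and let $B$ consist of $\lceil2^{r-c}\ln\Lambda\rceil$ independent uniform assignments. Suppose that $K_{A\cup B}(P,Q,z)$ is disconnected. Its smallest component has at most $m$ vertices, is a union of some number $q\ge1$ of components of $K_A(P,Q,z)$, and is crossed by no member of $B$.

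By Lemma 1.3, a uniform assignment crosses a given union of this kind with probability at least $q2^{c-r}$. So $B$ fails to cross it with probability at most $\Lambda^{-q}$. For given $P,Q,q$, there are at most $2^{r-s}m^q\le2^{rq}$ choices of $z$ and the union. The probability that some graph is disconnected is therefore at most

$$\binom nr^2\sum_{q\ge1}\Big(\frac{2^r}\Lambda\Big)^q\le\sum_{q\ge1}3^{-q}<1.$$

Lemma 1.2 completes the proof. □

To compare $N_1$ with $N_\infty$ at the same $r$, we must control the ratio $U(r+c,n)/U(r,n)$. We cannot do this for every $r$, but Fact 1.1 leaves room for only a few large jumps.

**Corollary 3.2.** *Let $\bar r\ge4$ and $u\ge2\bar r$ be integers. For all but $O(\log\bar r\,\log\log\bar r)$ values $r\in\{2,\dots,\bar r\}$,*

$$N_1(r,u+r)=O(\sqrt r)\cdot N_\infty(r,u+r).$$

**Proof:** For $2\le r\le2\bar r$ define

$$\kappa(r)=\frac{U(r,u+r)}{2^{r-3}\log u}.$$

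By Fact 1.1, $\kappa$ is nondecreasing and $2\le\kappa(r)\le64\bar r$. Put $\Delta=\lceil\frac12\log\bar r\rceil$, and call $r\le\bar r$ *exceptional* if $\kappa(r+\Delta)>\kappa(r)^2$. In that case $\log\log\kappa$ grows by more than 1 between $r$ and $r+\Delta$. So each residue class modulo $\Delta$ contains at most $\log\log(64\bar r)$ exceptional values.

Let $r$ be nonexceptional, and write $n=u+r$, $\kappa=\kappa(r)$ and $U=U(r,n)$. Let $c\ge0$ be the least integer with $2^c\ge\sqrt r/\kappa$. Then $c\le\Delta$. The additive term in Theorem 3.1 is

$$O(\sqrt r\,\kappa\,2^r\log u)=O(\sqrt r)\,U.$$

If $c=0$, the other term is $U$. If $c>0$, then $2^c\le2\sqrt r/\kappa$, and

$$U(r+c,n)\le U(r+c,n+c)=2^c\,\frac{\kappa(r+c)}{\kappa}\,U\le2^c\kappa U\le2\sqrt r\,U.$$

Since $U\le N_\infty(r,n)$, we are done. □

**Corollary 3.3.** *Define*

$$\alpha(r)=\limsup_{n\to\infty}\frac{U(r,n)}{r2^r\log n},\qquad\beta(r)=\limsup_{n\to\infty}\frac{N_1(r,n)}{r2^r\log n}.$$

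*As $r\to\infty$, we have $\beta(r)\to0$ if and only if $\alpha(r)\to0$.*

**Proof:** Theorem 3.1 gives $\alpha(r)\le\beta(r)\le2^c(1+c/r)\,\alpha(r+c)+O(2^{-c})$. Let first $r$ and then $c$ tend to infinity. □

It remains open whether $N_1=O(N_\infty)$, and whether the exceptions in Corollary 3.2 can be removed.

## 4. Learning in two and three stages

In this section the first stage always includes an $(n,r)$-universal family $A$. A *candidate* is a function in $Rel(n,r)$ that is consistent with all answers received so far.

### 4.1. Separating the candidates

**Lemma 4.1.** *Once $A$ has been queried, there are at most $\binom nr$ candidates, and distinct candidates $f,g$ satisfy $R(f)\not\subseteq R(g)$.*

**Proof:** The family $A$ induces every assignment on a given $r$-set. So at most one candidate has all its relevant variables in that set. Both claims follow. □

A distribution $D$ on assignments *exposes $i$ for $f$ at level $p$* if $\Pr_{x\sim D}[f(x)\ne f(x\oplus e_i)]\ge p$.

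**Lemma 4.2.** *Suppose that $A$ has been queried. For any distribution $D$ and any $0<p\le1$, the learner can choose a family $B(D,p)$ of $O(r^2p^{-1}\log n)$ assignments with the following property. If two candidates $f,g$ agree on $B(D,p)$, then every variable that $D$ exposes for $f$ at level $p$ belongs to $R(g)$.*

**Proof:** Suppose that $i\notin R(g)$ is exposed for $f$ at level $p$. Draw $x\sim D$, and flip each variable independently with probability $1/(2r)$.

With probability at least $p$ we have $f(x)\ne f(x\oplus e_i)$. Then $f$ and $g$ differ at $x$ or at $x\oplus e_i$. Only the at most $2r$ variables of $R(f)\cup R(g)$ matter. On these, the flips form a prescribed vector of weight at most 1 with probability at least

$$\frac1{2r}\Big(1-\frac1{2r}\Big)^{2r-1}\ge\frac1{2er}.$$

So the perturbed assignment distinguishes $f$ from $g$ with probability at least $p/(2er)$. Hence $\lceil4er^2p^{-1}\ln n\rceil$ independent samples all fail with probability at most $n^{-2r}$. By Lemma 4.1 there are fewer than $n^{2r}$ pairs of candidates, so some choice of samples works for all pairs. □

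Let $P\supseteq R(f)$ be an $r$-set and $Z\subseteq P$. For an assignment $z$ on $Z$, let $f_z$ be the function on $\{0,1\}^{P\setminus Z}$ obtained by fixing $z$. Its *minority set* $M_z$ is the smaller of $f_z^{-1}(0)$ and $f_z^{-1}(1)$, with ties broken arbitrarily. It is empty exactly when $f_z$ is constant.

**Lemma 4.3.** *Let $k\ge1$ and $s=r-|Z|$, and suppose that $\sigma_i(f)<k$ for all $i\notin Z$. Then $\sum_z|M_z|\le rk$. If moreover $s\ge2\log(rk)$, then $|M_z|\le2k$ for every $z$.*

**Proof:** The edge-isoperimetric inequality (Harper, 1964; Hart, 1976) states that at least $|M|(s-\log|M|)$ edges leave any nonempty set $M\subseteq\{0,1\}^s$. The edges leaving the sets $M_z$ are the sensitive edges with direction outside $Z$. Therefore

$$\sum_{z:\,M_z\ne\emptyset}|M_z|\,(s-\log|M_z|)\le sk.$$

Each factor $s-\log|M_z|$ is at least 1, which gives the first claim. If $s\ge2\log(rk)$, the first claim shows that each factor is at least $s/2$, which gives the second. □

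The next lemma supplies the last stage of both strategies. The learner needs to explore the neighborhood of every minority point. Sampling members of $A$ is not enough, since one minority point may be induced far less often than another. Sampling from an affine hull over $\mathbb F_2$ removes this imbalance, and does so for all candidates at once.

**Lemma 4.4.** *Suppose that $A$ has been queried, and let $Z$ be the set of variables that are relevant for all candidates. Let $k\ge1$, and suppose that $\sigma_i(f)<k$ for every candidate $f$ and every $i\notin Z$. Then one further stage with $O(r^3k2^d\log n)$ queries identifies the target, where*

$$d=\min\big\{r-|Z|,\ \max\{2k,\,2\log(rk)\}\big\}.$$

**Proof:** Assume that there are at least two candidates. For an assignment $z$ on $Z$ and $b\in\{0,1\}$, let $A_{z,b}$ be the set of members of $A$ that extend $z$ and received answer $b$. Call $z$ *live* if both $A_{z,0}$ and $A_{z,1}$ are nonempty.

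By universality, for any candidate $f$, the assignment $z$ is live if and only if $f_z$ is not constant. So there is a live $z$ by Lemma 4.1, and there are at most $rk$ of them by Lemma 4.3.

Define $D$ as follows. Choose a live $z$ and a bit $b$ uniformly, and then choose a uniform point of the affine hull of $A_{z,b}$ in $\mathbb F_2^n$. This point extends $z$.

Let $f$ be a candidate, $P\supseteq R(f)$ an $r$-set, and $i\in R(f)\setminus Z$. A sensitive edge in direction $i$ has an end $(z,y)$ with $y\in M_z$. Put $b=f_z(y)$. By universality, restriction to $P\setminus Z$ maps $A_{z,b}$ onto $M_z$. Restriction is linear, so it maps the uniform distribution on the affine hull of $A_{z,b}$ to the uniform distribution on the affine hull of $M_z$.

The latter hull has dimension at most $\min\{r-|Z|,|M_z|\}$, and this is at most $d$ by Lemma 4.3. So a sample from $D$ induces $(z,y)$ with probability at least $p=2^{-d}/(2rk)$. Thus $D$ exposes $i$ for $f$ at level $p$.

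Query $B(D,p)$. If $f$ is the target and $g$ is a surviving candidate, then $R(f)\subseteq R(g)$ by Lemma 4.2 and the definition of $Z$. Lemma 4.1 gives $g=f$. □

### 4.2. Two stages

**Theorem 4.5.** *We have $N_2(r,n)\le U(r,n)+O(2^r(r+\log n))$, with only $O(r^42^{r/2}\log n)$ queries in the second stage. In particular, $N_2(r,n)=O(N_\infty(r,n))$ for $n\ge2^r$.*

**Proof:** Put $k=\max\{1,r/4\}$. We first find a family $B$ that distinguishes all $f,g\in Rel(n,r)$ with $\Pr[f(x)\ne g(x)]\ge k2^{-r}$, where $x$ is uniform.

Given such $f,g$, choose $P,Q$ and color the graphs $K(P,Q,z)$ as in Lemma 1.2. Over all $z$, these graphs have $2^{r+1}$ vertices. Take the smaller color class in each graph, let $S$ be the union of these classes, and put $j=|S|$. Then $f(x)\ne g(x)$ if and only if $x$ crosses $S$. By Lemma 1.3, summed over $z$, this has probability between $j2^{-r-1}$ and $j2^{-r}$. In particular $j\ge k$.

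Let $B$ consist of

$$\Big\lceil2^{r+1}\Big((r+3)\ln2+\frac{2r}k\ln n\Big)\Big\rceil=O(2^r(r+\log n))$$

independent uniform assignments. It fails to cross a given such $S$ with probability at most $2^{-(r+3)j}n^{-2r}$. There are at most $n^{2r}2^{(r+1)j}$ triples $(P,Q,S)$ with $|S|=j$. Since $\sum_{j\ge1}4^{-j}<1$, a suitable $B$ exists.

In the first stage, query $B$ and a smallest $(n,r)$-universal family. Define $Z$ as in Lemma 4.4. If $i\notin Z$, then some candidate $g$ does not depend on $i$. Hence every candidate $f$ satisfies

$$\sigma_i(f)\le2^{r-1}\cdot2\Pr[f(x)\ne g(x)]<k.$$

Lemma 4.4 now applies with $2^d=O(2^{r/2})$. The last assertion of the theorem follows from Fact 1.1. □

### 4.3. Three stages

Damaschke (2000, Section 2) asked whether the $r$ binary searches of his adaptive strategy can run in parallel, so that about $\log n$ stages would do. We show that three stages suffice for asymptotic optimality. Our additive term is larger than his $r\log n$, but it is an exponentially small fraction of $U(r,n)$.

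**Theorem 4.6.** *We have $N_3(r,n)\le U(r,n)+O(r^32^{0.9r}\log n)$. Hence*

$$N_3(r,n)\le\big(1+O(r^32^{-r/10})\big)N_\infty(r,n).$$

**Proof:** For bounded $r$ this follows from Theorem 2.1, so let $r$ be large. Put

$$k=2^{r/10},\qquad h=\lceil r/5\rceil,\qquad\rho=\lfloor\log(rk)\rfloor+1.$$

Then $\rho\le r/2$, $h+\rho\le r$ and $r-2h\ge2$.

*First stage.* Query a smallest $(n,r)$-universal family $A$. For $\varphi\in Rel(n,h)$, let $E(\varphi)$ be the set of $a\in A$ whose answer differs from $\varphi(a)$.

Two distinct functions $\varphi,\psi\in Rel(n,h)$ differ on all extensions of some assignment on $2h$ variables. The members of $A$ extending this assignment lie in $E(\varphi)\cup E(\psi)$, and they form an $(n-2h,r-2h)$-universal family on the other variables. By Fact 1.1,

$$|E(\varphi)|+|E(\psi)|\ge2^{r-2h-3}\log n\ge2\gamma|A|,\qquad\text{where }\gamma=\frac{4^{-h}}{32r}.$$

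Thus at most one $\varphi$ has $0<|E(\varphi)|<\gamma|A|$. If there is none, let $\mu$ be the uniform distribution on $A$. Otherwise let $\mu$ be the equal mixture of the uniform distributions on $A$ and on that set $E(\varphi)$. In both cases,

$$\mu(E(\varphi))\ge\gamma/2\quad\text{for all }\varphi\in Rel(n,h)\text{ with }E(\varphi)\ne\emptyset.\tag{1}$$

*Second stage.* Let $D_1$ be the uniform distribution on all assignments. Let $D_2$ draw $a\sim\mu$ and flip each variable independently with probability $\rho/r$. With $H$ the binary entropy function, put

$$p_1=k2^{1-r},\qquad p_2=\frac\gamma{2\rho}\,2^{-rH(\rho/r)}.$$

Query $B(D_1,p_1)$ and $B(D_2,p_2)$. We have $1/p_1\le2^{0.9r}$ and $1/p_2=2^{(0.4+H(0.1)+o(1))r}$. Since $H(0.1)<0.47$, this stage has $O(r^22^{0.9r}\log n)$ queries.

Assume that at least two candidates remain, and let $Z$ be the set of variables relevant for all of them. By Lemma 4.2, $Z$ contains every variable that is exposed for a remaining candidate, either by $D_1$ at level $p_1$ or by $D_2$ at level $p_2$. The first alternative gives $\sigma_i(f)<k$ for all remaining candidates $f$ and all $i\notin Z$.

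We claim that $|Z|>h$. Suppose not, and take a remaining candidate $f$ and an $r$-set $P\supseteq R(f)$. Let $\varphi\in Rel(n,h)$ be the function of the variables in $Z$ that maps $z$ to the value of $f_z$ outside $M_z$. Lemma 4.1 gives $R(f)\ne Z$, so $f\ne\varphi$. By universality, $E(\varphi)$ is nonempty.

Fix $I\subseteq P\setminus Z$ with $|I|=\rho$. Let $a\in E(\varphi)$ and $z=a|_Z$, so that $a|_{P\setminus Z}\in M_z$. The subcube through this point with free variables $I$ has $2^\rho>rk$ points. By Lemma 4.3 it is not contained in $M_z$. So it contains a sensitive edge with direction in $I$.

An end of this edge is reached from $a|_P$ by at most $\rho$ flips. Since $\rho/r\le1/2$, the perturbation in $D_2$ makes exactly these flips on $P$ with probability at least

$$(\rho/r)^\rho(1-\rho/r)^{r-\rho}=2^{-rH(\rho/r)}.$$

Together with (1), this gives

$$\sum_{i\in I}\Pr_{x\sim D_2}[f(x)\ne f(x\oplus e_i)]\ge\rho\,p_2.$$

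So $D_2$ exposes some $i\in I$ for $f$ at level $p_2$. Then $i\in Z$, contrary to the choice of $I$. This proves the claim.

*Third stage.* Apply Lemma 4.4. By the claim, $d\le r-h\le0.8r$, so $O(r^32^{0.9r}\log n)$ further queries identify the target. The bound relative to $N_\infty$ follows from Fact 1.1. □

### 4.4. Remark: Computations

Randomness is used above only to prove that suitable query families exist. The learner can find them, and maintain the candidates, by exhaustive search. We do not claim running time polynomial in $2^r$ and $n$, and attaining our query bounds within that time is left open.
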